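# The cost of not knowing the data transformation in nonparametric estimation of splicing points

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive estimation; Data transformation; Loss distributions; Minimax lower bound; Splicing point

**Abstract.** The splicing point of a loss distribution can be estimated as a jump in the density of transformed data. We ask how much is lost when the scale on which the density is smooth is only known to belong to a family of transformations. We assume a known order $s$ of Hölder smoothness and an unknown Hölder norm. The family may be any set of regular transformations, provided that their derivatives and the search interval satisfy a polynomial growth restriction in the sample size $n$. Up to constants, the signal-to-noise ratio that is necessary and sufficient to locate the jump with worst-case error probability $\varepsilon\in[1/n,1/4]$ is $\max_{2\le m\le n}\kappa_m^{1+1/s}\log(m/\varepsilon)$. Here $\kappa_m$ is the largest factor by which each of $m$ rescaled transformations can out-magnify all the others somewhere. For log–logistic transformations, this gives an exact condition on the search interval under which adaptation costs only a constant factor.

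## 1. Introduction

Composite models for insurance losses describe ordinary and large claims by different distributions, joined at a splicing point. Funke and Hirukawa (2026a) treat this point as a jump in the density. Funke and Hirukawa (2026b), hereafter FH, first apply an increasing transformation $T$, which multiplies a jump at $t_0$ by $1/T'(t_0)$. They assume that the transformed density is a smooth function plus a step, try five log–logistic transformations, and select one by simulation.

Can the data make this choice instead? Each transformation implies a different view of where the density may be steep. A steep but continuous descent that one of them permits can resemble a jump that another should detect. An estimator of $t_0$ therefore has to weigh evidence from different places without knowing the right weights.

Earlier work on jump location takes the scale as given. The rate $1/n$ for a fixed jump is classical (Ibragimov and Has'minskii, 1981; Korostelev, 1987). Chu and Cheng (1996) study kernel estimators for densities, and Verzelen et al. (2023) give sharp results for small jumps in piecewise constant signals. Closest to our setting are Spokoiny (1998), who adapts to unknown smoothness in regression with jumps, and Bibinger et al. (2017). The latter show that $(\log n/n)^{s/(2s+1)}$ is the critical jump size in a volatility model with Hölder exponent $s\le1$. Data-driven transformations are well established in density estimation (Wand et al., 1991), but we know of no result on their cost in locating a jump.

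We determine this cost, up to constants, for every family of transformations satisfying Assumptions 2 and 3 below, when the smoothness order $s$ is known. With a single transformation, a natural signal-to-noise ratio must be at least of order $\log n$, in line with the results just cited. With a family, $\log n$ is replaced by an explicit index of how much the magnification factors disagree. Take log–logistic shapes in $[\underline\theta,\bar\theta]$ and a search interval whose midpoint is $\rho$ times its left endpoint. For error probability $\varepsilon$, the index is then of order
$$\log n+\rho^{(\bar\theta-\underline\theta)(s+1)/(2s)}\log(1/\varepsilon).$$
Thus the choice can be left to the data on short intervals, whereas on long ones every method pays a power of $\rho$.

Section 2 introduces the model, the index and the estimator. Section 3 states matching upper and lower bounds, Section 4 evaluates them for two families, and Section 5 concludes. All proofs are in the Appendix.

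Throughout, $s>0$ is fixed and $r:=\lceil s\rceil-1$. For an interval $J$ of length $|J|$, we write
$$[\varphi]_J:=\sup_{x\ne y\in J}\frac{|\varphi^{(r)}(x)-\varphi^{(r)}(y)|}{|x-y|^{s-r}},\qquad \|\varphi\|_J:=|J|^{-s}\sup_J|\varphi|+[\varphi]_J .$$
Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$ and on the constant $B$ below. Unnumbered constants may change from line to line.

## 2. Methodology

### 2.1. Setup and families of transformations

Let $I_0=[\underline t,\bar t]\subset(0,\infty)$ be the search interval and $t_M$ its midpoint. Fix $B\ge2$ and a relative resolution $\ell\in(0,1/10]$, and put $\mathcal N(x):=[xe^{-\ell},xe^{\ell}]$. Let $\mathcal T$ be a family of increasing maps $T:\mathbb R_+\to[0,1]$. For a loss $X$ with density $f_X$, let $f_Y$ be the density of $Y=T(X)$ on $I_T:=T(I_0)$.

We write $f_X\in\mathcal F(T,L)$ if the following hold for some $t_0$ with $\mathcal N(t_0)\subset I_0$.

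* **(F1)** $f_Y(y)=g_Y(y)+d_T\mathbf 1\{y<T(t_0)\}$ on $I_T$, where $d_T\ne0$ and $[g_Y]_{I_T}\le L$.
* **(F2)** $f_Y\{T(x)\}\le L\{\ell xT'(x)\}^s$ for all $x\in I_0$.
* **(F3)** $\sup_{\mathcal N(t_0)}f_X\le B\inf_{\mathcal N(t_0)}f_X$.

Condition (F1) is the model of FH, who take $s=4$. Condition (F2) quantifies their requirement that $f_Y$ be bounded, so that $L$ bounds a weighted Hölder norm and not only a seminorm. Condition (F3) keeps the density at a comparable level around the splicing point.

Put $d_0:=f_X(t_0^-)-f_X(t_0^+)$ and $p:=\{f_X(t_0^-)+f_X(t_0^+)\}/2$. On the transformed scale these become $d_T=d_0/T'(t_0)$ and $p_T:=p/T'(t_0)$. The jump dominates the roughness of $g_Y$ on windows of length $(|d_T|/L)^{1/s}$. The squared signal-to-noise ratio on such a window is
$$Q:=\frac{nd_T^2}{p_T}\Big(\frac{|d_T|}{L}\Big)^{1/s}=\frac{nd_0^2}{p}\Big\{\frac{|d_0|}{L\,T'(t_0)^{s+1}}\Big\}^{1/s}.\tag{1}$$
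Our parameter space consists of the densities for which some transformation makes this ratio large:
$$\mathcal G(q):=\{f_X:\ f_X\in\mathcal F(T,L)\text{ and }Q\ge q\text{ for some }T\in\mathcal T,\ L>0\}.$$
The inequality $Q\ge q$ means $|d_T|\ge L^{1/(2s+1)}(p_Tq/n)^{s/(2s+1)}$. We seek the smallest $q$ for which $t_0$ can be located throughout $\mathcal G(q)$.

For $m\ge2$, define
$$\kappa_m:=\sup\ \min_{j\ne k}\frac{c_kT_k'(x_j)}{c_jT_j'(x_j)},\tag{2}$$
where the supremum is over $x_j\in I_0$, $T_j\in\mathcal T$ and $c_j>0$, $1\le j\le m$. The ratio says by how much $c_jT_j$ out-magnifies $c_kT_k$ at $x_j$. We have $\kappa_2\ge\kappa_3\ge\dots\ge1$, and optimizing over $c_2/c_1$ gives
$$\kappa_2^2=\sup_{T_1,T_2\in\mathcal T}\frac{\sup_{I_0}T_2'/T_1'}{\inf_{I_0}T_2'/T_1'} .$$
For an error probability $\varepsilon$, the *conflict index* of the family is
$$\Gamma:=\max_{2\le m\le n}\kappa_m^{1+1/s}\log(m/\varepsilon).\tag{3}$$
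The term $m=n$ shows that $\Gamma\ge\log n$.

### 2.2. Estimation procedure

We use two bounded kernels on $[-1,1]$, both orthogonal to polynomials of degree at most $r$.

The first is the step function $\psi=\Psi'$, where $\Psi(z)=(1-|z|/a)_++\Psi_1(z)$ and $0<a\le1/2$. The correction $\Psi_1$ is even, continuous, piecewise linear and supported in $1/2\le|z|\le1$. It is chosen so that $\int z^k\Psi(z)dz=0$ for $0\le k<r$. The moments of the triangle are $O(a)$, so we can fix $a=a(s)$ small enough that $|\Psi_1|\le1/2$. Then
$$\Psi(0)=1,\qquad -1/2\le\Psi(z)\le1-|z|/4\quad\text{for }|z|\le2.\tag{4}$$

The second kernel $\chi$ is odd and vanishes outside the annulus $1/2<|z|\le1$. On $(1/2,1]$ it is a polynomial with integral $-1$ that is orthogonal to $z,\dots,z^r$. Let $M\ge1$ bound $|\psi|$ and $|\chi|$.

Draw three independent Poisson numbers with mean $\nu:=n/6$, and take disjoint subsamples $\Pi_1,\Pi_2,\Pi_3$ of these sizes. If the sizes add up to more than $n$, return $t_M$. For $K\in\{\psi,\chi\}$, define the diagnostic
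$$S_j^K(x,h):=\sum_{X\in\Pi_j}K\{(X-x)/h\}.$$
Let $N$ count the points of $\Pi_j$ with $|X-x|\le h$ if $K=\psi$, and with $h/2<|X-x|\le h$ if $K=\chi$. The diagnostic is *significant at level* $\omega$ if its absolute value is at least $2\tau$, where
$$\tau:=3M(\sqrt{N\omega}+\omega).$$
Put $\lambda:=6\log n$, and let $A\ge1$ be a large constant.

**Step 1 (screening).** Consider all pairs $(x,h)$ such that $h$ is an integer power of 2, $x\in ah\mathbb Z$, $h\ge\ell x/n$, and
$$J(x,h):=[x-2Ah,\,x+2Ah]\subset I_0\cap\mathcal N(x).$$
Go through the pairs for which $S_1^\psi(x,h)$ is significant at level $\lambda$, in order of increasing $h$. Select a pair if its interval $J(x,h)$ is disjoint from those already selected. The selected pairs $(x_i,h_i)$ are the candidates.

**Step 2 (refinement).** Let $\tilde t_i$ maximize $|S_2^\psi(x,h_i)|$ over $|x-x_i|\le h_i$. Here and above, ties are broken by a fixed rule.

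**Step 3 (elimination).** Run rounds at levels $\omega=\lambda,\lambda/2,\lambda/4,\dots$ for as long as at least two candidates remain. In each round, put $\mu_i:=Ah_i\omega/\lambda$ and discard every candidate for which $S_3^\chi(\tilde t_i,\mu_i)$ is not significant at level $\omega$. Give each of the others the score
$$R_i:=|S_3^\chi(\tilde t_i,\mu_i)|^{1/(s+1)}/\mu_i .$$
Keep those $i$ for which some $T\in\mathcal T$ satisfies
$$\frac{R_i}{T'(\tilde t_i)}>\Big(\frac{6\Gamma}{\omega}\Big)^{s/(s+1)}\frac{R_k}{T'(\tilde t_k)}\quad\text{for every other scored candidate }k.\tag{5}$$

The estimator $\hat t$ is the point $\tilde t_i$ of the sole remaining candidate, or $t_M$ if none remains. It requires no knowledge of $T$, $L$, $d_0$ or $p$.

Step 1 follows the narrowest-over-threshold principle of Baranowski et al. (2019). Retesting a shrinking list is an idea from sequential search (Haupt et al., 2011; Karnin et al., 2013). Two features are specific to our problem. Rule (5) lets the geometry of $\mathcal T$ bound the number of survivors. The shrinking annuli supply independent data to every round without further sample splitting.

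## 3. Large-sample properties

### 3.1. Regularity conditions

**Assumption 1.** The losses $X_1,\dots,X_n$ are i.i.d., and $1/n\le\varepsilon\le1/4$.

**Assumption 2.** Each $T\in\mathcal T$ has $r+2$ continuous derivatives on $I_0$. On this interval, $T'>0$ and $|T^{(k+1)}(x)|\le BT'(x)/(\ell x)^k$ for $1\le k\le r+1$.

**Assumption 3.** With $\gamma:=s/\{5(s+1)\}$, we have **(i)** $10\le\ell^{-1}\log(\bar t/\underline t)\le n^\gamma$, and **(ii)** $xT'(x)\le n^\gamma x'T'(x')$ for all $x,x'\in I_0$ and $T\in\mathcal T$.

The family may be infinite, and $\mathcal T$, $I_0$, $\ell$, $\varepsilon$ and $f_X$ may all depend on $n$. Assumption 3 allows the search interval to reach polynomially far into the tail. Its part (ii) is needed only for the lower bound, and we have not optimized $\gamma$.

### 3.2. Matching upper and lower bounds

**Theorem 1** (*Attainability*). *There are constants $A,C_*,C,n_0$, depending only on $(s,B)$, with the following property. Under Assumptions 1–3, for $n\ge n_0$, $f_X\in\mathcal G(C_*\Gamma)$ and $u\ge1$,*
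$$P\{\hat t\notin\mathcal N(t_0)\}\le\frac\varepsilon2,\qquad P\Big(|\hat t-t_0|>Cu\,\frac{p}{nd_0^2}\Big)\le\frac\varepsilon2+e^{-u}.$$

**Theorem 2** (*Impossibility*). *There are constants $c_*,n_0$, depending only on $(s,B)$, with the following property. Under Assumptions 1–3, for $n\ge n_0$, every estimator $\check t$, randomized or not, satisfies*
$$\sup_{f_X\in\mathcal G(c_*\Gamma)}P\{\check t\notin\mathcal N(t_0)\}>\varepsilon .$$

Above the threshold, the error has the order $p/(nd_0^2)$ familiar from parametric jump models. Below it, even the neighbourhood $\mathcal N(t_0)$ cannot be found reliably. Theorem 2 applies in particular to the shifted beta estimator of FH under any data-driven choice of transformation, bandwidth and shift. It is a worst-case statement over $T$ and $L$, and its proof uses densities whose relative jumps $d_0/p$ tend to zero.

**Remark 1.** FH discuss whether stronger magnification helps. Multiplying $T$ by a constant $c$ divides $d_T$ and $p_T$ by $c$, and $L$ by $c^{s+1}$. Both $Q$ and $\Gamma$ are unchanged. In this model the level of the magnification factor is therefore irrelevant, and only its variation over $I_0$ matters.

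**Remark 2.** For a fixed density in $\mathcal F(T,L)$ and a fixed family with $\kappa_2<\infty$, $Q$ grows like $n$ and $\Gamma=O(\log n)$. Theorem 1 with $\varepsilon=1/n$ then gives $\hat t-t_0=O_p(1/n)$. The shifted beta estimator converges at rate $n^{-2/3}$ at the bandwidth order used by FH.

## 4. Applications to two families

### 4.1. Log–logistic transformations

The transformations of FH are $T_\theta(x)=1/\{1+(x/t_M)^{-\theta}\}$. Fix $0<\underline\theta<\bar\theta$. Let $\theta$ range over any subset of $[\underline\theta,\bar\theta]$ that contains both endpoints, and put
$$\rho:=t_M/\underline t,\qquad G:=\rho^{(\bar\theta-\underline\theta)(s+1)/(2s)}.$$

**Corollary 1.** *Let $\ell=1/50$, $\bar t/\underline t\ge5/4$ and $4\rho^{\bar\theta}\le n^\gamma$. Then Assumptions 2 and 3 hold for a suitable $B=B(s,\bar\theta)$ and all large $n$, and for $1/n\le\varepsilon\le1/4$,*
$$\Gamma\asymp\log n+G\log(1/\varepsilon).$$
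*Moreover, there exist a constant $C$ and estimators $\check t$ with $\sup_{\mathcal G(C\log n)}P\{\check t\notin\mathcal N(t_0)\}\to0$ if and only if*
$$\rho^{\,\bar\theta-\underline\theta}=o\big\{(\log n)^{2s/(s+1)}\big\}.\tag{6}$$

The whole continuum of shapes thus costs no more, in order, than its two extremes. Under (6), not knowing $\theta$ changes the smallest locatable jump by at most a constant factor. For fixed $\varepsilon$ and $G\ge\log n$, it multiplies that jump by a factor of order $(G/\log n)^{s/(2s+1)}$.

With $s=4$ and $\theta\in[1/2,2]$, as in FH, $G=\rho^{15/16}$. This is below 1.4 on their simulation intervals. On the intervals used for their four datasets it lies between 9 and 23, while $\log n\approx8$. These figures are only suggestive, since our constants are unspecified and those sample sizes do not meet Assumption 3.

### 4.2. Flexible transformations

For richer families, comparisons between pairs of transformations no longer determine the cost.

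**Corollary 2.** *Fix $I_0$ and $0<\alpha<\gamma$. Let $\ell=n^{-\alpha}$, $1\le H\le n^\gamma$ and $1/n\le\varepsilon\le1/4$. Let $\mathcal T$ consist of all transformations satisfying Assumption 2 for which $xT'(x)$ varies over $I_0$ by a factor of at most $H$. Then, for large $n$ and with constants depending also on $\alpha$,*
$$\Gamma\asymp H^{1+1/s}\log n .$$
*In contrast, every subfamily of bounded size has $\Gamma=O\{\log n+H^{1+1/s}\log(1/\varepsilon)\}$.*

## 5. Conclusion

Under Assumptions 1–3, the conflict index (3) gives the worst-case cost of not knowing the transformation, up to constants. For the log–logistic family, that cost is governed by the relative length of the search interval and the range of shapes. These two choices should therefore be made together.

Our estimator is designed to establish the bound, and we have not studied its numerical performance. Sharp constants and simultaneous adaptation to $s$ are not addressed here.

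## Appendix. Proofs

The *log-length* of $[x,x']$ is $\log(x'/x)$. We use the standard interpolation inequality
$$\sup_J|\varphi^{(k)}|\le C|J|^{s-k}\|\varphi\|_J,\qquad 0\le k\le r.\tag{A.1}$$

### A.1. Three lemmas

**Lemma A1.** *Let $T\in\mathcal T$, $x\in I_0$, and let $J\subset I_0\cap\mathcal N(x)$ be an interval. Then $e^{-B}\le T'/T'(x)\le e^B$ on $J$, and*
$$\|(\varphi\circ T)\,T'\|_J\asymp T'(x)^{s+1}\|\varphi\|_{T(J)}.$$

*Proof.* By Assumption 2, $\log T'$ is Lipschitz in $\log x$ with constant $B/\ell$. This gives the first claim.

Map $J$ and $T(J)$ affinely onto $[0,1]$. Then $T$ becomes a diffeomorphism $\tilde T$ of $[0,1]$ with $\tilde T'\asymp1$. Its derivatives up to order $r+2$ are bounded by $C$, because $|J|\le C\ell x$, and the same holds for its inverse. By the chain rule and (A.1), the map $\varphi\mapsto(\varphi\circ\tilde T)\tilde T'$ and its inverse are bounded for $\|\cdot\|_{[0,1]}$. Undoing the affine maps produces the factor $(|T(J)|/|J|)^{s+1}\asymp T'(x)^{s+1}$. ∎

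**Lemma A2.** *Let $f_X\in\mathcal F(T,L)$ and $\Lambda(x):=LT'(x)^{s+1}$.*

*(a) If $J$ is an interval with $x\in J\subset I_0\cap\mathcal N(x)$ and $t_0\notin J$, then $[f_X]_J\le C\Lambda(x)$.*

*(b) If $J$ is an interval with $t_0\in J\subset\mathcal N(t_0)$, there is a polynomial $P_0$ of degree at most $r$ such that*
$$\sup_J\big|f_X-P_0-d_0\mathbf 1\{\cdot<t_0\}\big|\le C\Lambda(t_0)|J|^s+C|d_0|\,|J|/(\ell t_0).$$

*Proof.* (a) Let $J'\supset J$ be the part of $I_0\cap\mathcal N(x)$ on the same side of $t_0$ as $x$. Since $\mathcal N(t_0)\subset I_0$, its log-length is at least $\ell$. Hence $|T(J')|\asymp\ell xT'(x)$, and (F1)–(F2) give $\|f_Y\|_{T(J')}\le CL$. Now apply Lemma A1.

(b) On $T\{\mathcal N(t_0)\}$, $|g_Y|$ is at most twice the supremum of $f_Y$ over that set. The same argument therefore gives $[(g_Y\circ T)T']_{\mathcal N(t_0)}\le C\Lambda(t_0)$. Furthermore,
$$f_X=(g_Y\circ T)T'+d_0\{T'/T'(t_0)\}\mathbf 1\{\cdot<t_0\}.$$
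Apply Taylor's theorem to the first term, and use $|T'/T'(t_0)-1|\le C|J|/(\ell t_0)$ in the second. ∎

**Lemma A3.** *Let a diagnostic $S$, with its $N$ and $\tau$, be computed from a Poisson process at a nonrandom $(x,h)$ and level $\omega$. With probability at least $1-4e^{-\omega}$,*
$$|S-ES|\le\tau\quad\text{and}\quad\tau\asymp\sqrt{\omega EN}+\omega.\tag{A.2}$$

*Proof.* For a Poisson process $\Pi$ with intensity measure $\pi$ and a bounded function $k$, Bernstein's inequality (e.g., Reynaud-Bouret, 2003) states that
$$P\Big\{\Big|\int k\,d(\Pi-\pi)\Big|>\Big(2\omega\int k^2d\pi\Big)^{1/2}+\frac{\omega}{3}\sup|k|\Big\}\le2e^{-\omega}.$$
With the stated probability, both $|S-ES|/M$ and $|N-EN|$ are thus at most $\sqrt{2\omega EN}+\omega/3$. The second bound implies $EN\le2N+3\omega$ and $N\le2EN+2\omega$. Both claims follow. ∎

We call a diagnostic *regular* if (A.2) holds. A regular, significant diagnostic has $|ES|\ge|S|/2\ge\tau$. A regular diagnostic with $|ES|\ge3\tau$ is significant and has $|S|\ge2|ES|/3$.

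### A.2. Proof of Theorem 1

Extend the sample to an infinite i.i.d. sequence. Then $\Pi_1,\Pi_2,\Pi_3$ are independent Poisson processes with intensity $\nu f_X$. Their total size exceeds $n$ with probability at most $(e/4)^{n/2}\le\varepsilon/10$. We may therefore analyse Steps 1–3 for these processes, on the event $|\Pi_1|\le n$.

Fix $(T,L)$ with $f_X\in\mathcal F(T,L)$ and $Q\ge C_*\Gamma$, and put $\sigma:=p/(nd_0^2)$. Constants are chosen in the order $C_1,\eta,c_1,C_2,A,C_*$, and we always require $2M\eta\le1/4$.

*Local structure.* By (1),
$$\Lambda(t_0)(\sigma Q)^s=|d_0|.\tag{A.3}$$
Condition (F2) gives $|d_0|\le2p\le2\Lambda(t_0)(\ell t_0)^s$, so $\sigma Q\le C\ell t_0$. Let
$$U:=\{x:|x-t_0|\le14AC_1\lambda\sigma\}.$$
Since $Q\ge C_*\lambda/6$, both $|U|/(\sigma Q)$ and $|U|/(\ell t_0)$ are at most $CAC_1/C_*$. For $C_*$ large we thus have $U\subset[t_0e^{-\ell/2},t_0e^{\ell/2}]$, and Lemma A2(b) gives
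$$\big|f_X-P_0-d_0\mathbf 1\{\cdot<t_0\}\big|\le\eta|d_0|\quad\text{on }U.\tag{A.4}$$
Consequently, whenever $[x-h,x+h]\subset U$,
$$\Big|\frac{ES_j^K(x,h)}{\nu hd_0}-\int_{-\infty}^{(t_0-x)/h}K(z)\,dz\Big|\le2M\eta.\tag{A.5}$$
For such a window, $EN\asymp nhp$ by (F3). Since $|d_0|\le2p$, a regular diagnostic satisfies
$$\frac{\tau}{\nu h|d_0|}\ge c\sqrt{\frac{\sigma\omega}h},\qquad\text{and}\qquad\frac{\tau}{\nu h|d_0|}\le C\sqrt{\frac{\sigma\omega}h}\quad\text{if }h\ge\sigma\omega.\tag{A.6}$$

*Screening.* An interval of log-length $\ell$ contains the centres of at most $Cn$ of the pairs in Step 1. By Assumption 3(i) there are at most $Cn^2$ pairs in total. By Lemma A3, all their diagnostics are regular except with probability $Cn^{-4}\le\varepsilon/10$. We work on this event.

Let $h_*$ be the power of 2 in $[C_1\lambda\sigma,2C_1\lambda\sigma)$, and let $x_*$ be a point of $ah_*\mathbb Z$ nearest to $t_0$. Condition (F3) gives $2\ell t_0p/B\le\int f_X=1$, whence $\sigma\ge1/(4np)\ge\ell t_0/(2Bn)$. So $h_*\ge\ell x_*/n$ for $C_1$ large. Also $J(x_*,h_*)\subset U\subset I_0\cap\mathcal N(x_*)$, so this pair is considered in Step 1.

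We have $\Psi\{(t_0-x_*)/h_*\}\ge1/2$. For $C_1$ large, (A.5)–(A.6) therefore give
$$|ES_1^\psi(x_*,h_*)|\ge\nu h_*|d_0|/4\ge3\tau,$$
and the pair is significant. Hence some selected pair, say $(x_1,h_1)$, has $h_1\le h_*$ and an interval $J(x_1,h_1)$ that meets $J(x_*,h_*)$. This interval lies within $7Ah_*$ of $t_0$, and so inside $U$. Significance and (A.6) give
$$\frac{|ES_1^\psi(x_1,h_1)|}{\nu h_1|d_0|}\ge c\sqrt{\frac{\sigma\lambda}{h_1}}\ge\frac{c}{\sqrt{2C_1}}.$$
By (A.5), the left side is always at most 2, and it is at most $2M\eta$ if $|x_1-t_0|>h_1$. Taking $\eta$ small, we conclude that
$$|x_1-t_0|\le h_1,\qquad c_1\lambda\sigma\le h_1\le2C_1\lambda\sigma.\tag{A.7}$$
The intervals of all other candidates avoid $t_0$. There are at most $n$ candidates, since their disjoint intervals each contain a point of $\Pi_1$.

*Refinement.* Condition on $\Pi_1$ and write $h=h_1$. We claim that
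$$P(|\tilde t_1-t_0|>C_2u\sigma\mid\Pi_1)\le e^{-u},\qquad u\ge1.\tag{A.8}$$
This is trivial if $C_2u\sigma\ge2h$, so assume otherwise. Let $z_1,\dots,z_{k_0}$ be the discontinuities of $\psi$. For $|v|\le2h$, let $I_k(v)\subset U$ be the interval between $t_0+z_kh$ and $t_0+z_kh+v$. Let $Z_k(v)$ be the centred count of $\Pi_2$ in $I_k(v)$.

Put $\beta_0:=\eta|d_0|/(2Bp)\le1$. Since $f_X\le Bp$ on $U$, the processes $\exp\{\pm\beta_0Z_k(v)-\beta_0^2\nu Bp|v|\}$ are supermartingales in $|v|$ on either side of zero. By the maximal inequality, with probability at least $1-e^{-u}$, for all $k$ and $v$,
$$|Z_k(v)|\le\beta_0\nu Bp|v|+\frac{u+\log(4k_0)}{\beta_0}\le\eta\nu|d_0|\max(|v|,C_2u\sigma).\tag{A.9}$$
The last inequality fixes $C_2$.

The difference $S_2^\psi(t_0+v,h)-S_2^\psi(t_0,h)$ is a linear combination, with bounded coefficients, of the counts in the intervals $I_k(v)$. Likewise, $S_2^\psi(t_0,h)$ is such a combination of the counts in the intervals $I_k\{(z_{k+1}-z_k)h\}$. Hence (A.4) and (A.9) give, for $C_2u\sigma\le|v|\le2h$,
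$$\frac{S_2^\psi(t_0,h)}{\nu hd_0}=1+\zeta,\qquad\frac{S_2^\psi(t_0+v,h)}{\nu hd_0}=\Psi(v/h)+\zeta+\zeta_v,$$
where $|\zeta|\le C\eta$ and $|\zeta_v|\le C\eta|v|/h$, with $C$ depending only on $\psi$. For $\eta$ small, (4) shows that the second expression is strictly smaller than the first in absolute value. By (A.7), $t_0$ belongs to the search range of Step 2. This proves (A.8).

We now condition on $\Pi_2$ as well. Excluding a further probability of $\varepsilon/10$, we assume
$$|\tilde t_1-t_0|\le C_2\sigma\log(10/\varepsilon).\tag{A.10}$$

*The number of survivors.* We claim that a round at level $\omega$ that starts with $m\ge2$ candidates always satisfies
$$\omega\ge3\log(m/\varepsilon).\tag{A.11}$$
This holds in the first round because $m\le n$ and $\varepsilon\ge1/n$. Suppose that $m\ge2$ candidates survive a round at level $\omega$. Let $T_i$ be a transformation for which survivor $i$ satisfies (5), and put $c_i:=R_i/T_i'(\tilde t_i)$. For survivors $i\ne k$,
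$$\frac{c_iT_i'(\tilde t_k)}{c_kT_k'(\tilde t_k)}=\frac{R_i/T_i'(\tilde t_i)}{R_k/T_i'(\tilde t_k)}>\Big(\frac{6\Gamma}\omega\Big)^{s/(s+1)}.$$
Hence $\kappa_m^{1+1/s}\ge6\Gamma/\omega$, and (3) gives $\log(m/\varepsilon)\le\omega/6$. This is (A.11) for the next level, $\omega/2$. In particular, Step 3 terminates.

*Regularity in all rounds.* The annuli
$$\{x:2^{-k-1}Ah_i<|x-\tilde t_i|\le2^{-k}Ah_i\}$$
are disjoint over all candidates $i$ and rounds $k$. The list entering a round is therefore independent of the data used in that round. By Lemma A3 and (A.11), the probability that the round at level $\omega$ takes place and involves an irregular diagnostic is at most $4\varepsilon e^{-2\omega/3}$. Only levels $\omega\ge3\log8$ can occur, and successive levels differ by a factor of 2. The total probability is thus at most
$$4\varepsilon\sum_{j\ge0}64^{-2^j}\le\varepsilon/10.$$
We exclude this event too.

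*Candidate 1 survives.* Consider a round at level $\omega$. By (A.7),
$$Ac_1\sigma\omega\le\mu_1\le2AC_1\sigma\omega.$$
By (A.10)–(A.11), $|\tilde t_1-t_0|\le C_2\sigma\omega\le\mu_1/2$ for $A$ large. The integral of $\chi$ in (A.5) then equals 1. Increasing $A$ if necessary, (A.5)–(A.6) give $|ES_3^\chi(\tilde t_1,\mu_1)|\ge\nu\mu_1|d_0|/2\ge3\tau$. So candidate 1 is significant, and by (A.3),
$$R_1^{s+1}\ge\frac{\nu|d_0|}{3\mu_1^s}\ge c\,\nu L\,T'(\tilde t_1)^{s+1}\Big(\frac{Q}{A\omega}\Big)^s.$$
For any other significant candidate $k$, apply Lemma A2(a) to $J(x_k,h_k)$. Taylor's theorem and the vanishing moments of $\chi$ give
$$R_k^{s+1}\le\frac{2|ES_3^\chi(\tilde t_k,\mu_k)|}{\mu_k^{s+1}}\le C\nu L\,T'(\tilde t_k)^{s+1}.$$
Since $Q\ge C_*\Gamma$, the true transformation $T$ satisfies (5) for $i=1$ once $C_*$ is large.

Candidate 1 therefore survives every round. Outside an event of probability at most $4\varepsilon/10$, we have $\hat t=\tilde t_1\in U\subset\mathcal N(t_0)$. Together with (A.8), this proves the theorem. ∎

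### A.3. Proof of Theorem 2

We place a steep continuous descent at each of several points, and then turn one of them into a jump. Put $\xi:=1/(12s+6)$.

**Proposition A1.** *Let $m\ge2$, $\kappa\ge1$ and $0<\beta\le2\log n$. Suppose that $x_j$, $T_j\in\mathcal T$ and $c_j>0$, $1\le j\le m$, satisfy $\mathcal N(x_j)\subset I_0$ and, for $j\ne k$,*
$$|\log(x_j/x_k)|\ge\ell n^{-\xi},\qquad c_kT_k'(x_j)\ge\kappa\,c_jT_j'(x_j).$$
*Then, for $n\ge n_0$, there are densities $f_*,f_1,\dots,f_m$ such that:*

*(a) $f_j$ has splicing point $x_j$ and belongs to $\mathcal G(c\beta\kappa^{1+1/s})$;*

*(b) the functions $f_j-f_*$ have disjoint supports, and $n\int(f_j-f_*)^2/\min(f_j,f_*)\le C_3\beta$ for a constant $C_3\ge1$.*

*Proof.* *Normalization.* Put $b_j(x):=c_j\ell xT_j'(x)$. By Assumption 3(ii), for all $j,k$ and $x,x'\in I_0$,
$$b_j(x)\le n^\gamma b_j(x_j)\le n^\gamma b_k(x_j)\le n^{2\gamma}b_k(x').$$
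Multiplying all $c_j$ by a common factor, we may assume $D\le b_j\le Dn^{2\gamma}$, where $D\ge1$ is a constant fixed below. Also $\kappa\le\kappa_2\le n^\gamma$. Put $L_j:=c_j^{s+1}$ and $\Lambda_j:=L_jT_j'(x_j)^{s+1}$.

*Construction.* On $I_0$, let
$$f_0(x):=\frac{q_0}{\ell x},\qquad q_0:=\frac{\ell}{2\log(\bar t/\underline t)}\in[n^{-\gamma}/2,\,1/20].$$
This has mass $1/2$. Complete it to a density outside $I_0$.

Fix a function $\phi$ that is odd and infinitely differentiable away from 0, vanishes for $|z|\ge1$, and equals $\mathbf 1\{z<0\}-1/2$ near 0. Then $\phi-\mathbf 1\{\cdot<0\}$ is smooth and has a finite seminorm on $\mathbb R$. Put $p_j:=f_0(x_j)$, and define positive numbers $d_j$ and $\mu_j\le w_j$ by
$$w_j^s=Dd_j/\Lambda_j,\qquad\mu_j=w_j\kappa^{-1-1/s},\qquad nd_j^2\mu_j/p_j=\beta.\tag{A.12}$$
For $x\in I_0$, let
$$V_{j,w}(x):=d_j\frac{T_j'(x)}{T_j'(x_j)}\,\phi\Big\{\frac{T_j(x)-T_j(x_j)}{wT_j'(x_j)}\Big\},\qquad W_j:=V_{j,w_j}-V_{j,\mu_j},$$
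and extend these functions by zero. The jumps cancel in $W_j$. Set
$$f_*:=f_0+\sum_kW_k,\qquad f_j:=f_*+V_{j,\mu_j}=f_0+\sum_{k\ne j}W_k+V_{j,w_j}.$$

*Size of the perturbations.* Solving (A.12) gives
$$\Big(\frac{d_j}{p_j}\Big)^{2s+1}=\frac{\beta^s}{Dn^s}\Big\{\frac{\kappa b_j(x_j)}{q_0}\Big\}^{s+1}\le CD^s(\log n)^sn^{-s/5},\qquad\Big(\frac{w_j}{\ell x_j}\Big)^s=\frac{Dq_0}{b_j(x_j)^{s+1}}\frac{d_j}{p_j}\le\frac{d_j}{p_j}.$$
Hence $d_j/p_j\to0$ and $w_j/(\ell x_j)=o(n^{-\xi})$, uniformly over all configurations.

For large $n$, the perturbations at $x_j$ are therefore supported in an interval $J_j\subset\mathcal N(x_j)$ of length $\asymp w_j$, and these intervals are disjoint. Each perturbation integrates to zero because $\phi$ is odd. So $f_*$ and $f_j$ are densities, equal to $f_0\{1+o(1)\}$ uniformly on $I_0$. Part (b) follows from $\int V_{j,\mu_j}^2\le Cd_j^2\mu_j$.

*Class membership.* We show that $f_j\in\mathcal F(T_j,L_j)$. Condition (F3) holds because $e^{2\ell}<2$. Condition (F2) reads $\ell xf_j(x)\le b_j(x)^{s+1}$, which holds because $2q_0\le1\le D$. For (F1), we pass to the scale $T_j$ and bound the seminorms of the three components of $f_j$.

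First, $V_{j,w_j}$ becomes a step of height $d_j/T_j'(x_j)$ plus a smooth function. The seminorm of the latter is at most
$$\frac{Cd_j}{w_j^sT_j'(x_j)^{s+1}}=\frac{CL_j}{D}.$$

Second, let $k\ne j$. On the scale $T_k$, the norm of $W_k$ over $T_k(J_k)$ is at most $Cd_k/\{\mu_k^sT_k'(x_k)^{s+1}\}$. By two applications of Lemma A1, its norm on the scale $T_j$ is at most
$$\frac{Cd_k}{\mu_k^sT_j'(x_k)^{s+1}}=\frac CD\Big\{\frac{\kappa c_kT_k'(x_k)}{T_j'(x_k)}\Big\}^{s+1}\le\frac{CL_j}D.$$
The $W_k$ are $C^r$ functions supported in disjoint intervals. The seminorm of their sum is thus at most twice the largest of their seminorms.

Third, let $g_0$ be $f_0$ on the scale $T_j$. For $J\subset I_0$ of log-length $\ell$ and $x\in J$, Lemma A1 gives
$$\|g_0\|_{T_j(J)}\le Cq_0L_j/b_j(x)^{s+1}\le CL_j/D.$$
This bounds the Hölder quotient of $g_0^{(r)}$ at any two points whose preimages are at most $\ell$ apart on the log scale. For other points $y<y'$, apply (A.1) on intervals $T_j(J)\subset[y,y']$ having $y$ and $y'$, respectively, as an endpoint. This gives
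$$|g_0^{(r)}(y)|+|g_0^{(r)}(y')|\le C(L_j/D)|y-y'|^{s-r}.$$
So $[g_0]_{I_{T_j}}\le CL_j/D$.

The constants $C$ in these three bounds do not depend on $D$. A sufficiently large $D$ therefore yields (F1). Finally, (1) and (A.12) give $Q=D^{-1/s}\beta\kappa^{1+1/s}$, which proves (a). ∎

*Proof of Theorem 2.* Let $m$ attain the maximum in (3). Write $P_j$ and $P_*$ for the laws of the sample, together with any randomization, under $f_j$ and $f_*$. In each of two cases we construct densities $f_j\in\mathcal G(c_*\Gamma)$. We then show that $P_j\{\check t\in\mathcal N(x_j)\}\ge1-\varepsilon$ cannot hold for all $j$.

*Case 1: $\kappa_m\ge2e^{5B}$.* Choose a configuration in (2) with minimum at least $\kappa_m/2$. Move each $x_j$ by at most $\ell$ on the log scale so that $\mathcal N(x_j)\subset I_0$. By Lemma A1, the minimum is still at least
$$\kappa:=\kappa_me^{-2B}/2\ge e^{3B}.$$
The function $\log(T_k'/T_j')$ changes by at least $2\log\kappa$ between $x_j$ and $x_k$. It is Lipschitz in $\log x$ with constant $2B/\ell$. Hence $|\log(x_j/x_k)|\ge3\ell$, and the sets $\mathcal N(x_j)$ are disjoint.

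Apply Proposition A1 with $\beta=\log(m/\varepsilon)/(9C_3)$. Then $f_j\in\mathcal G(c_*\Gamma)$ for $c_*$ small. Some $j$ has $P_*\{\check t\in\mathcal N(x_j)\}\le1/m$. If this event had $P_j$-probability at least $1-\varepsilon$, the data processing inequality for the Kullback–Leibler divergence would give
$$\mathrm{KL}(P_j,P_*)+\mathrm{KL}(P_*,P_j)\ge\Big(1-\varepsilon-\frac1m\Big)\log\frac{(1-\varepsilon)(m-1)}\varepsilon\ge\frac14\log\frac{3m}{8\varepsilon}\ge\frac18\log\frac m\varepsilon,$$
where we used $m/\varepsilon\ge8$. But the left side equals $n\int(f_j-f_*)\log(f_j/f_*)$, which is at most $C_3\beta=\frac19\log(m/\varepsilon)$. This is a contradiction.

*Case 2: $\kappa_m<2e^{5B}$.* Now $\Gamma\le C\log n$, and we use the standard mixture argument (e.g., Ingster and Suslina, 2003). Let $m':=\lfloor n^\xi\rfloor$. Place $m'$ points, equally spaced on the log scale, in each of $[\underline te^{\ell},\underline te^{2\ell}]$ and $[\underline te^{5\ell},\underline te^{6\ell}]$. Apply Proposition A1 to these $2m'$ points with a single transformation, equal $c_j$, $\kappa=1$ and $\beta=\xi\log n/(2C_3)$. Again $f_j\in\mathcal G(c_*\Gamma)$ for $c_*$ small.

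By part (b), the likelihood ratios $dP_j/dP_*$ are uncorrelated under $P_*$, with second moments at most $e^{C_3\beta}=n^{\xi/2}$. The average of the $P_j$ over either group thus has chi-squared divergence at most $n^{\xi/2}/m'\to0$ from $P_*$. So the total variation distance between the two averages tends to zero.

If all error probabilities were at most $\varepsilon\le1/4$, the event $\{\check t\le\underline te^{3\ell}\}$ would have probability at least $3/4$ under the first average and at most $1/4$ under the second. This is impossible for large $n$. ∎

### A.4. Proofs of the corollaries

*Proof of Corollary 1.* We have $xT_\theta'=\theta T_\theta(1-T_\theta)$. By induction, $x^kT_\theta^{(k+1)}/T_\theta'$ is a polynomial in $(\theta,T_\theta)$, which gives Assumption 2. The variable $v=|\log(x/t_M)|$ ranges over $[0,\log\rho]$ on $I_0$, and
$$\theta e^{-\theta v}/4\le xT_\theta'(x)\le\theta e^{-\theta v}.\tag{A.13}$$
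Assumption 3 follows for large $n$. Using the two extreme shapes at the points $\underline t$ and $t_M$ gives $\kappa_2\ge\rho^{(\bar\theta-\underline\theta)/2}/4$. Together with $\Gamma\ge\log n$, this proves the lower bound on $\Gamma$.

Suppose that a configuration in (2), with shapes $\theta_j$ and values $v_j$, has minimum $\kappa>4$. Multiplying the ratios for $(j,k)$ and $(k,j)$ and using (A.13), we obtain
$$(\theta_j-\theta_k)(v_j-v_k)\ge2\log(\kappa/4)>0.$$
The $\theta_j$ and the $v_j$ are therefore ordered in the same way. Summing square roots over consecutive pairs and applying the Cauchy–Schwarz inequality yields
$$2(m-1)^2\log(\kappa/4)\le(\bar\theta-\underline\theta)\log\rho.$$
Hence $\kappa_m^{1+1/s}\le CG^{1/(m-1)^2}$. If $(m-1)^2\ge\log G$, then $G^{1/(m-1)^2}\log m\le e\log n$. Otherwise this quantity equals $G\log2$ for $m=2$, and is at most $G^{1/4}\log(1+\sqrt{\log G})\le CG$ for $m\ge3$. This proves the upper bound on $\Gamma$.

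Condition (6) says that $G=o(\log n)$. If it holds, take $\varepsilon=n^{-1/G}\to0$. Then $\Gamma\asymp\log n$, and Theorem 1 gives the required estimator. If it fails, $G/\log n$ is bounded away from zero along a subsequence. For any given $C$, a small fixed $\varepsilon$ then gives $c_*\Gamma\ge C\log n$ along that subsequence. Thus $\mathcal G(c_*\Gamma)\subset\mathcal G(C\log n)$, and Theorem 2 keeps the worst-case error probability above $\varepsilon$. ∎

*Proof of Corollary 2.* Since $\kappa_m\le\kappa_2\le H$, we have $\Gamma\le2H^{1+1/s}\log n$.

For the converse, fix a smooth function $\varphi$ supported in $[-1,1]$ with $0\le\varphi\le\varphi(0)=1$. Put $l:=C_4\ell(1+\log H)$. For large $n$, the interval $I_0$ contains $m=\lceil n^{\alpha/2}\rceil$ points $x_j$ that are more than $l$ apart on the log scale. Choose transformations with
$$xT_j'(x)\propto H^{-\varphi\{\log(x/x_j)/l\}}\quad\text{on }I_0.$$
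The first $r+1$ derivatives of $\log T_j'$ with respect to $(\log x)/\ell$ are $O(\ell+1/C_4)$. So Assumption 2 holds for $C_4$ and $n$ large, and $T_j\in\mathcal T$. With the $c_j$ chosen to equalize the proportionality constants, every ratio in (2) equals $H$. Hence $\Gamma\ge(\alpha/2)H^{1+1/s}\log n$.

Finally, consider a subfamily with $m_0$ members. Any configuration with $m>m_0$ repeats a transformation, and the two corresponding ratios in (2) have product 1. Thus $\kappa_m=1$ for $m>m_0$, which gives the last claim. ∎
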